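\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\title{Exact Winning Regions for One Faster Defender\\ in Simply Connected Polygonal Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without obstacles, a faster pursuer can defend a target exactly when the target misses the evader's dominance region. With obstacles, this test can fail once the pursuer is denied knowledge of the evader's future motion. This article gives its exact replacement for one pursuer and one slower evader, with simple motion, bounded speeds and zero capture radius, in any simply connected polygonal domain and for any closed target. The winning region is obtained from the dominance test by finitely many rounds of a recursion on $n$ geodesically convex planar sets, one for each reflex vertex outside the target. If the speed ratio $\alpha$ is at least $2$, then $n$ rounds suffice. For $1<\alpha<2$ we give an explicit finite bound that also depends on the geometry. For every $\alpha>1$, some domains require $n/4$ rounds. From a winning state at distance $\delta$, the pursuer can defend the target and also capture the evader within time $\delta/(\alpha-1)$. As an application, we obtain a necessary and sufficient condition for confining the evader to its initial dominance region. This answers the central question of Huang, Liang, Xu and Deng for simply connected domains.
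\end{abstract}

\section{Introduction}

In a target defense game, an evader tries to reach a given set before a pursuer captures it. The basic problem is to determine the initial states from which the pursuer wins. The answer depends on what the pursuer knows. We use the non-anticipative information pattern \cite{EK}, in which the pursuer may react to the evader's past and present motion but not to its future motion.

The geometric method of Isaacs \cite{Isaacs} is built on the evader's dominance region, the set of points that the evader can reach first. In the absence of obstacles, a faster pursuer wins if and only if this region misses the target. Results of this type are due to Dutkevich and Petrosyan \cite{DP}, Dorothy et al.\ \cite{Dorothy} and Huang et al.\ \cite{HLXD}. Recent work covers coalitions of pursuers \cite{ZJ} and pursuers that turn only at discrete times \cite{IK}. These exact criteria assume a convex playing field.

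Much less is known with obstacles. Hamilton--Jacobi methods \cite{ML} approximate the winning region on a grid. Oyler et al.\ \cite{Oyler} constructed dominance regions among polygonal obstacles, and Yan et al.\ \cite{Yan} gave sufficient winning conditions for a convex target. For a related escape game in a simple polygon, Abel et al.\ \cite{Abel} obtained approximation algorithms, and exact solutions for special shapes.

The closest work is that of Huang, Liang, Xu and Deng \cite{HLXD}. They asked when the pursuer has a non-anticipative strategy preventing the evader from leaving its initial dominance region, which they call a PELIDR strategy. They showed that a single corner can rule out such a strategy, because the evader can run to the corner and only then reveal its destination. They also proved a necessary condition for polygonal obstacles, and a sufficient condition for a single corner obstacle whose vertex lies outside the closure of the dominance region.

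One can account for delayed decisions by nesting open-loop tests, as in the programmed iteration method \cite{Chentsov}. In general this method gives the solution only as a limit, since the evader may make arbitrarily many decisions at arbitrary places. We show that in a simply connected polygonal domain a finite recursion, carried by the corners, is exact. For one faster pursuer and zero capture radius in such a domain, the contributions are as follows.

\smallskip\noindent
(a) We give a finite necessary and sufficient condition for defending any closed target (Theorem~\ref{thm:main}). With $n$ corners it takes $n$ rounds if the speed ratio is at least $2$. For smaller ratios the number of rounds is explicit but depends on the geometry.

\noindent
(b) We show that a pursuer who can defend the target can do so while closing on the evader as fast as pure pursuit guarantees (Theorem~\ref{thm:strategy}).

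\noindent
(c) We show that a number of rounds linear in $n$ can be necessary, at every speed ratio (Theorem~\ref{thm:lower}).

\noindent
(d) We characterize the existence of a PELIDR strategy (Corollary~\ref{cor:pelidr}) and show that the necessary condition of \cite{HLXD} is not sufficient (Example~\ref{ex}). We also show that semialgebraic targets have semialgebraic winning regions (Corollary~\ref{cor:semi}).
\smallskip

The proofs use the nonpositive curvature of the domain, a viewpoint developed for pure pursuit in \cite{ABG}. Our optimal plans for the evader are weighted networks of the kind studied by Gilbert \cite{Gilbert}. The comparison of the two players' angles follows an idea from the proof of the Kirszbraun theorem \cite{LS}. The length estimate in Lemma~\ref{lem:critical}(d) is a discrete form of the subharmonicity of the distance between two harmonic maps \cite{SY}.

Section~2 fixes the setting, and Section~3 states the main theorem. Section~4 describes the winning region by finite trees and constructs the pursuer's strategy. Section~5 reduces the trees to the corners and proves the main theorem. Section~6 gives the lower bound, Section~7 the applications, and Section~8 concludes.

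\section{Preliminaries}

\subsection{Target defense games with obstacles}

The playing field $X\subseteq\mathbb R^2$ is closed, connected and simply connected, and it may be unbounded. Its boundary consists of finitely many segments, rays and lines. Near each boundary point, $X$ is a sector with angle in $(0,2\pi)$. The point is a \emph{reflex vertex} if this angle exceeds $\pi$. Simple polygons and the single corner domain of \cite{HLXD} are examples. Free-standing bounded obstacles are excluded.

The target $T\subseteq X$ is nonempty and closed. A \emph{corner} is a reflex vertex outside $T$. Let $V$ be the set of corners and $n=|V|$. We write $d$ for the shortest path distance in $X$, $\|\cdot\|$ for the Euclidean norm, and $r_+=\max(r,0)$.

The evader starts at $e$ and follows a $1$-Lipschitz path $x_e:[0,\infty)\to X$. The pursuer starts at $p$ and follows an $\alpha$-Lipschitz path $x_p$, where $\alpha>1$. Capture occurs when the two positions first coincide. Thus our players have bounded speeds, whereas \cite{HLXD} uses constant speeds and piecewise continuous headings.

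\subsection{Information pattern and dominance region}

A strategy of the pursuer assigns a path $x_p$ to each path $x_e$. It is \emph{non-anticipative} if, for every $t$, the restriction of $x_p$ to $[0,t]$ depends only on that of $x_e$. A non-anticipative strategy is \emph{defending} if, for every $x_e$, the evader is outside $T$ at all times strictly before capture.

The evader's dominance region is
\[
\mathcal D(p,e)=\{x\in X: d(p,x)>\alpha\, d(e,x)\}.
\]
A PELIDR strategy is a defending strategy for $T=X\setminus\mathcal D(p,e)$.

\subsection{Shortest path distance}

The space $(X,d)$ is complete, and its closed balls are compact. It is locally CAT(0), since a nonconvex sector consists of two convex sectors glued along a side. Being simply connected, it is CAT(0) \cite[II.4.1 and II.11.1]{BH}. Its shortest paths are broken lines that turn only at reflex vertices.

Let $\angle_x(y,z)$ be the Alexandrov angle at $x$ between the shortest paths to $y$ and $z$. In $X$ this is the smaller of $\pi$ and the angle between the two initial directions, measured inside $X$. The following facts hold in every CAT(0) space.

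\begin{itemize}
\item[(G1)] The shortest path $[x,y]$ is unique and depends continuously on its ends, and locally shortest paths are shortest. If two points move at constant speeds along shortest paths, their distance is a convex function of time \cite[II.1.4 and II.2.2]{BH}.
\item[(G2)] $d(y,z)^2\ge d(x,y)^2+d(x,z)^2-2d(x,y)d(x,z)\cos\angle_x(y,z)$ \cite[II.1.7]{BH}.
\item[(G3)] Let $x\ne y$ move toward $x'$ and $y'$ at speeds $\mu$ and $\nu$. The initial right derivative of their distance is $-\mu\cos\angle_x(x',y)-\nu\cos\angle_y(y',x)$.
\item[(G4)] (Reshetnyak \cite{Resh}.) For every closed polygon made of shortest paths, there is a convex planar polygon $Q$, possibly degenerate, with the same side lengths, and a $1$-Lipschitz map from $Q$ into the space that sends each vertex to the corresponding vertex.
\end{itemize}

For one moving point, (G3) is \cite[II.3.6]{BH}. For two, let $c$ be the midpoint of $[x,y]$. At time $t$ the moving points subtend an angle $\pi-O(t)$ at $c$. By (G2), their distance differs by $O(t^2)$ from the sum of their distances to $c$, and the formula follows.

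Convexity of subsets of $X$ refers to shortest paths. The point at fraction $\theta$ of $[x,y]$ is written $(1-\theta)x\oplus\theta y$.

\section{Necessary and sufficient condition for the existence of a defending strategy}

The proof compares different speeds, so we make the definitions for a general speed $a>1$. The superscript is omitted when $a=\alpha$.

\begin{defn}
A \emph{fork} at $e$ is a triple $(y,v,w)\in X\times V\times V$, where $v=w$ is allowed. It describes an evader that goes to $y$ and then chooses between the corners $v$ and $w$. An \emph{$a$-answer} from $p$ consists of points $q,q_v,q_w\in X$ with
\[
d(p,q)\le a\,d(e,y),\qquad d(q,q_z)\le a\,d(y,z)\quad(z=v,w).
\]
It \emph{ends in} a family of sets $K(\cdot)$ if $q_v\in K(v)$ and $q_w\in K(w)$.
\end{defn}

\begin{defn}\label{def:Z}
Let $Z^a_{-1}(e)=X$. For $j\ge0$, let $Z^a_j(e)$ be the set of $p\in X$ such that

(i) $d(p,x)\le a\,d(e,x)$ for all $x\in T$, and

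(ii) every fork at $e$ has an $a$-answer from $p$ that ends in $Z^a_{j-1}$.
\end{defn}

For $j=0$, condition (ii) always holds. Thus $p\in Z_0(e)$ is the classical test $\mathcal D(p,e)\cap T=\emptyset$. Each later round uses only the $n$ sets $Z_{j-1}(v)$, $v\in V$. These sets are convex by Lemma~\ref{lem:Z} below.

If $\alpha\ge2$ or $n\le1$, let $m=n$. Otherwise let
\begin{equation}\label{eq:m}
m=\left\lceil\frac{\alpha+1}{\alpha-1}\cdot\frac R\ell\right\rceil,
\qquad R=\max_{v\in V}d(v,T),\qquad \ell=\min_{v,w\in V,\ v\ne w}d(v,w).
\end{equation}

\begin{thm}\label{thm:main}
In the game of Section~2, the following are equivalent for every initial state $(p,e)$.
\begin{itemize}
\item[(a)] The pursuer has a defending strategy.
\item[(b)] $p\in Z_m(e)$.
\item[(c)] The pursuer has a defending strategy that captures the evader by time $d(p,e)/(\alpha-1)$.
\end{itemize}
\end{thm}

The proof is completed in Subsection~\ref{sec:proof}. We first show that a winning evader needs only a finite tree of options. We then show that a suitable extremal tree begins with a fork. Finally, each fork brings the players closer together, which limits the number of rounds.

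\section{Plans of the evader and the strategy of the pursuer}

Lemmas~\ref{lem:W} and \ref{lem:critical} use only (G1), (G3) and the compactness of closed balls. They therefore hold in every CAT(0) space with compact closed balls.

\subsection{Plans and replies}

A \emph{plan} at $e$ is a finite rooted tree whose nodes $i$ carry points $y_i\in X$, with $y_0=e$ at the root. For $i\ne0$, let $i^-$ be the parent of $i$. Edge $i$ is the path $[y_{i^-},y_i]$, and $s_i$ is its length. A \emph{leaf} is a non-root node without children, and the other non-root nodes are \emph{inner}.

For $a\ge1$, an \emph{$a$-reply} from $p$ is a family of points $q_i$ such that
\[
q_0=p,\qquad d(q_{i^-},q_i)\le a s_i\ \ (i\ne0),\qquad q_i=y_i\ \text{ whenever }y_i\in T.
\]
Let $W^a(e)$ be the set of $p$ from which every plan at $e$ has an $a$-reply.

\begin{lem}\label{lem:W}
The set $W^a(e)$ is convex, contains $e$, and equals $\{e\}$ if $e\in T$. If $p\in W^a(e)$ and $y\in X$, then some $q\in W^a(y)$ satisfies $d(p,q)\le a\,d(e,y)$.
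\end{lem}

\begin{proof}
By (G1), convex combinations of replies are replies. From $e$ itself, $q_i=y_i$ is a reply. If $e\in T$, the condition at the root forces $p=e$.

For a plan $\tau$ at $y$, let $K(\tau)$ be the set of points within $a\,d(e,y)$ of $p$ from which $\tau$ has an $a$-reply. This set is compact. It is nonempty, because $\tau$ preceded by the edge $[e,y]$ is a plan at $e$. Finitely many plans at $y$ can be merged at their roots, so the sets $K(\tau)$ have the finite intersection property. Take $q$ in their intersection.
\end{proof}

Induction on $j$ now gives
\begin{equation}\label{eq:WinZ}
W^a(e)\subseteq Z^a_j(e)\qquad\text{for all }j\text{ and }e.
\end{equation}

\subsection{Critical plans}

A \emph{configuration} $z$ assigns a point $z_i$ to each node of a tree. Given edge weights $\lambda_i\ge0$, let
\[
E_\lambda(z)=\sum_{i\ne0}\lambda_i\,d(z_{i^-},z_i).
\]
For adjacent nodes $i\sim j$, we also write $\lambda_{ij}$ and $s_{ij}$ for the weight and length of the edge joining them. Suppose that every edge of positive weight has distinct ends in $z$. We say that $z$ is \emph{balanced} at an inner node $i$ if
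\begin{equation}\label{eq:balance}
\sum_{j\sim i}\lambda_{ij}\cos\angle_{z_i}(x,z_j)\le0\qquad\text{for all }x\ne z_i.
\end{equation}
If the nodes move along shortest paths, then $E_\lambda$ is convex by (G1), and its initial derivative is given by (G3). Hence \emph{$z$ minimizes $E_\lambda$ among configurations with the same root and leaves if and only if it is balanced at every inner node.}

Let $a>1$, $e\notin T$ and $p\notin W^a(e)$. Call a plan at $e$ \emph{defeating} if it has no $a$-reply from $p$. Fix a tree with the fewest nodes that carries a defeating plan. For a defeating plan $\tau$ on this tree, let $\beta(\tau)$ be the least speed that admits a reply from $p$. Call $\tau$ \emph{critical} if it maximizes $\beta(\tau)$.

\begin{lem}\label{lem:critical}
The critical plans form a nonempty compact set, and their common value $\beta$ satisfies $a<\beta<\infty$. Every critical plan $(y_i)$ and every $\beta$-reply $(q_i)$ to it have the following properties.
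\begin{itemize}
\item[(a)] The root has one child, each inner node has at least two, and all $s_i>0$. The nodes in $T$ are exactly the leaves.
\item[(b)] $d(q_{i^-},q_i)=\beta s_i$ for every edge. There are positive weights $\lambda$ for which both $(y_i)$ and $(q_i)$ are balanced at every inner node.
\item[(c)] At an inner node, no nonempty proper subset of the incident edges can be given positive weights that balance $(q_i)$ at that node.
\item[(d)] Every path from the root to a leaf has length at most $d(p,e)/(\beta-1)$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Proof of (a).} The argument applies to every defeating plan on the fixed tree. One may delete a leaf outside $T$, delete the descendants of a node in $T$, contract an edge of length zero, or bypass an inner node outside $T$ that has one child. In each case a reply to the smaller plan yields a reply to the original one. If the root has several children, replies to the separate branches can be combined. Minimality excludes all these cases. In particular, $\beta(\tau)$ is finite, and it is attained because balls are compact.

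\emph{Existence.} Let $t$ be the length of the path from the root to $i^-$. Deleting $i$ and its descendants leaves a plan with an $a$-reply, and this reply satisfies
\[
d(q_{i^-},y_i)\le d(p,e)+(a+1)t+s_i.
\]
If the right side were at most $as_i$, we could extend the reply by $q_j=y_j$ on the deleted nodes. Hence $(a-1)s_i<d(p,e)+(a+1)t$. By induction from the root, the defeating plans on the tree form a bounded set.

Let defeating plans $\tau^k=(y_i^k)$ converge to $\tau=(y_i)$, and suppose that $\tau$ has a $b$-reply $(q_i)$ with $b\ge1$. Put $q_i^k=y_i^k$ if $q_i=y_i$, and $q_i^k=q_i$ otherwise. These points meet the root and leaf conditions of $\tau^k$. On an edge with $s_i>0$, the limiting ratio of the two players' lengths is at most $b$. On an edge with $s_i=0$, both ends are treated alike, so $d(q^k_{i^-},q^k_i)$ is $s_i^k$ or $0$. Thus $\limsup\beta(\tau^k)\le b$. Consequently, every limit point of a maximizing sequence is defeating and attains the supremum. This proves the first assertion.

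\emph{Proof of (b).} Call a configuration \emph{admissible} if its root is $p$ and its leaves are those of the plan. Let $s=(s_i)$. We will use the following observation.
\begin{quote}
$(*)$ If a nonzero weight vector $\mu\ge0$ has a zero entry, then some admissible $z$ has $E_\mu(z)\le a\,\mu\cdot s<\beta\,\mu\cdot s$.
\end{quote}
Indeed, delete an edge of weight zero and everything below it. Use an $a$-reply on the remaining plan, and put $z_i=y_i$ on the deleted nodes.

Let $C$ be the set of vectors $r$ for which some admissible $z$ has $d(z_{i^-},z_i)\le r_i$ on all edges. By (G1), $C$ is convex, and it is closed under increasing coordinates. It contains $\beta s$, but no smaller multiple of $s$. A supporting hyperplane at $\beta s$ gives a nonzero $\lambda\ge0$ with
\begin{equation}\label{eq:support}
\lambda\cdot r\ge\beta\,\lambda\cdot s\qquad(r\in C).
\end{equation}
By $(*)$, every $\lambda_i$ is positive. Hence the $\beta$-reply has length $\beta s_i$ on every edge and minimizes $E_\lambda$.

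Now move the inner points $y_i$ arbitrarily, obtaining a plan with lengths $s'$. By maximality it has a $\beta$-reply, so $\beta s'\in C$. Then \eqref{eq:support} gives $\lambda\cdot s'\ge\lambda\cdot s$. Thus $(y_i)$ also minimizes $E_\lambda$ for its own root and leaves.

\emph{Proof of (c).} Suppose that such weights exist at node $i$, and give its other edges weight zero. Each edge at $i$ leads into one component of the tree with $i$ removed. Rescale $\lambda$ on that edge and its component to match the new weight. For the resulting vector $\mu$, the reply is balanced at all inner nodes. It therefore minimizes $E_\mu$, with value $\beta\,\mu\cdot s$. This contradicts $(*)$.

\emph{Proof of (d).} Let $h_i=d(q_i,y_i)$. If $i$ is inner and $h_i>0$, then (G1) and (G3) give, for $j\sim i$,
\[
\frac{h_j-h_i}{s_{ij}}\ge-\beta\cos\angle_{q_i}(y_i,q_j)-\cos\angle_{y_i}(q_i,y_j).
\]
Multiply by $\lambda_{ij}$, sum over $j$, and apply \eqref{eq:balance} to both configurations. This gives
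\[
\sum_{j\sim i}\lambda_{ij}\,\frac{h_j-h_i}{s_{ij}}\ge0,
\]
which also holds trivially if $h_i=0$. With $\kappa_i=(h_{i^-}-h_i)/s_i$, it reads
\[
\lambda_i\kappa_i\ge\sum_{c^-=i}\lambda_c\kappa_c.
\]
Taking $x$ to be the parent in \eqref{eq:balance} gives $\lambda_i\le\sum_{c^-=i}\lambda_c$. At a leaf, $h_i=0$ and $\beta s_i\le h_{i^-}+s_i$, so $\kappa_i\ge\beta-1$. By induction from the leaves, $\kappa_i\ge\beta-1$ on every edge. Summing $\kappa_is_i$ along a path proves (d).
\end{proof}

\subsection{The non-anticipative strategy}

The next lemma shows that the pursuer can close on the evader without giving up the defense.

\begin{lem}\label{lem:closing}
Let $a>1$, $p\in W^a(e)$ and $y\in X$. There is $q\in W^a(y)$ with
\[
d(p,q)\le a\,d(e,y),\qquad d(q,y)\le\bigl(d(p,e)-(a-1)d(e,y)\bigr)_+.
\]
\end{lem}

\begin{proof}
Let $r=d(p,e)-(a-1)d(e,y)$. If $r\le0$, take $q=y$. Otherwise $p\ne e$, so $e\notin T$. Attach an abstract segment of length $r/(a-1)$ to $X$ at $y$, and add its free end $x'$ to the target. The resulting space $X'$ is CAT(0) and has compact closed balls. Collapsing the segment is a $1$-Lipschitz retraction $\rho:X'\to X$. Write $W'$ for $W^a$ in the enlarged game, and note that
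\[
d(e,x')=d(p,e)/(a-1).
\]

We claim that $p\in W'(e)$. Otherwise take a critical plan in $X'$. By Lemma~\ref{lem:critical}(d), none of its leaves is at $x'$. Its image under $\rho$ is a plan in $X$ with the same leaves and no longer edges. That image has an $a$-reply, which is also an $a$-reply to the critical plan. This is a contradiction.

Lemma~\ref{lem:W} now gives $q'\in W'(y)$ within $a\,d(e,y)$ of $p$. Let $q=\rho(q')$. Then $d(p,q)\le a\,d(e,y)$, and applying $\rho$ to replies shows that $q\in W^a(y)$. If $q'$ lies on the added segment, then $q=y$. Otherwise
\[
d(q,y)+\frac r{a-1}=d(q',x')\le\frac{ar}{a-1},
\]
so $d(q,y)\le r$.
\end{proof}

\begin{thm}\label{thm:strategy}
The pursuer has a defending strategy from $(p,e)$ if and only if $p\in W(e)$. In that case it has one for which
\begin{equation}\label{eq:rate}
d(x_p(t),x_e(t))\le\bigl(d(p,e)-(\alpha-1)t\bigr)_+\qquad(t\ge0).
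\end{equation}
\end{thm}

\begin{proof}
Take a defending strategy, and let the pursuer copy the evader's motion after capture. Given a plan, let the evader run at unit speed along its edges from the root to node $i$. Let $q_i$ be the pursuer's position when the evader arrives. Non-anticipativity makes these positions consistent along common initial paths. They form an $\alpha$-reply, so $p\in W(e)$.

For the converse we use a variant of Moreau's catching-up scheme \cite{Moreau}. For an integer $N\ge1$, put $e_k=x_e(k/N)$ and $p^N_0=p$. Suppose that $p_k^N\in W(e_k)$. Apply Lemma~\ref{lem:closing} with $y=e_{k+1}$, making the choice by a fixed rule. Then spend the unused length $\alpha(1/N-d(e_k,e_{k+1}))$ moving toward $e_{k+1}$, stopping if it is reached. By convexity, the resulting point $p^N_{k+1}$ lies in $W(e_{k+1})$. Moreover,
\[
d(p^N_k,p^N_{k+1})\le\frac\alpha N,\qquad
d(p^N_{k+1},e_{k+1})\le\Bigl(d(p^N_k,e_k)-\frac{\alpha-1}N\Bigr)_+.
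\]

Fix one nonprincipal ultrafilter on the positive integers, and let $x_p(t)$ be the limit of $p^N_{\lfloor Nt\rfloor}$ along it. The limit exists because balls are compact, and it depends only on $x_e|_{[0,t]}$. The path $x_p$ is $\alpha$-Lipschitz and satisfies \eqref{eq:rate}. If $x_e(t)\in T$, then \eqref{eq:WinZ} with $j=0$ gives $d(p^N_{\lfloor Nt\rfloor},x_e(t))\le\alpha/N$. Hence $x_p(t)=x_e(t)$, and the strategy is defending.
\end{proof}

\section{Reduction to the corners}

\subsection{A defeating plan can begin with a fork}

The following lemma is where the flat, two-dimensional structure of $X$ is used.

\begin{lem}\label{lem:fork}
Let $a>1$ and $p\in Z_0^a(e)\setminus W^a(e)$. There is a fork $(y,v,w)$ at $e$ that has no $a$-answer from $p$ ending in $W^a$, and such that
\[
z\ne e,\qquad d(e,y)+d(y,z)<\frac{d(p,e)}{a-1}\qquad(z=v,w).
\]
\end{lem}

\begin{proof}
We have $e\notin T$, since otherwise $p=e\in W^a(e)$. Call the child of the root node $1$. Among the critical plans, choose one that maximizes $\|y_1\|$. Node $1$ is inner, because $p\in Z_0^a(e)$.

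\emph{Step 1: the edges avoid the target.} Suppose that edge $i$ meets $T$ at a point $x$ before its end $y_i$. Replace $y_i$ by $x$ and delete the descendants of $i$. Any reply to the new plan gives a reply of the same speed to the old one, by following the evader from $x$ onward. By minimality $i$ was a leaf, and the new plan is again critical. Cutting each leaf edge at its first point in $T$, we may therefore assume that the edges meet $T$ only at the leaves. This does not move $y_1$.

If $[e,y_1]$ contains a corner $v\ne e$, take the fork $(v,v,v)$. An answer ending in $W^a$ would extend to an $a$-reply to the plan, and the length bound follows from Lemma~\ref{lem:critical}(d). So assume that $[e,y_1]\setminus\{e\}$ contains no reflex vertex. Fix a $\beta$-reply $(q_i)$ and weights $\lambda$ as in Lemma~\ref{lem:critical}.

\emph{Step 2: the pursuer's nodes.} We show that, for every inner node $i$, the point $q_i$ is interior to $X$ and has exactly three edges, whose initial directions positively span the plane.

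Two edges at angle $\pi$ are balanced by equal weights, by the triangle inequality for angles. Since there are at least three edges, Lemma~\ref{lem:critical}(c) excludes such a pair. If $q_i$ were on the boundary, all the directions would therefore lie in a sector of angle less than $\pi$. Its bisector would violate \eqref{eq:balance}.

Thus $q_i$ is interior, and balance says that the weighted sum of the unit directions is zero. By Carath\'eodory's theorem, at most three of them already satisfy a positive linear relation. By Lemma~\ref{lem:critical}(c), there are exactly three edges. No two are opposite, so they positively span the plane.

\emph{Step 3: the angles agree at node $1$.} Let $2$ and $3$ be the children of node $1$. For $j=0,2,3$, let $u_j$ and $\xi_j$ be the initial unit vectors of $[y_1,y_j]$ and $[q_1,q_j]$. Since $y_1$ is not reflex, the feasible directions at $y_1$ form a convex cone. This cone contains $\sum_j\lambda_{1j}u_j$, so \eqref{eq:balance} forces that sum to vanish. Therefore
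\[
\sum_j\lambda_{1j}u_j=0=\sum_j\lambda_{1j}\xi_j.
\]
Moving one term across and squaring gives
\begin{equation}\label{eq:angles}
u_j\cdot u_l=\xi_j\cdot\xi_l\qquad(j,l\in\{0,2,3\}).
\end{equation}
Hence the $u_j$ positively span the plane, and $y_1$ is interior to $X$.

\emph{Step 4: sliding node $1$.} We claim that both child edges contain a corner strictly between their ends. Suppose that $[y_1,y_2]$ does not. Then $[y_1,y_2]$ and $[y_1,e]$ are straight segments. Each starts at an interior point, and $X$ is locally convex along it, so each stays in the interior except possibly at its far end. Since $X$ is a disc or a sector near that end, $y_2$ and $e$ remain visible from all points near $y_1$.

For small $t$ of either sign, put
\[
y_1(t)=y_1+tu_3,\qquad q_1(t)=q_1+\beta t\,\xi_3,
\]
and keep all other nodes fixed. The edges to node $3$ are only shortened or prolonged. Their lengths become $s_3-t$ and $\beta(s_3-t)$. For $j=0,2$, (G2) and \eqref{eq:angles} give
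\[
d(q_1(t),q_j)^2\ge\beta^2\bigl(s_{1j}^2+t^2-2s_{1j}t\,u_j\cdot u_3\bigr)=\beta^2d(y_1(t),y_j)^2.
\]
Thus every edge of the new configuration $q(t)$ has length at least $\beta s_i(t)$, where $s(t)$ lists the lengths in the new plan.

The edge directions at $q_1(t)$, and at $q_2$ if it is inner, vary continuously with $t$. At the other inner nodes they do not change. By Step~2 they still positively span the plane at every inner node. Working down from the root, we can choose positive weights $\lambda(t)$ that balance $q(t)$ everywhere. Then $q(t)$ minimizes $E_{\lambda(t)}$. If the new plan has a $b$-reply, it follows that
\[
b\,\lambda(t)\cdot s(t)\ge E_{\lambda(t)}(q(t))\ge\beta\,\lambda(t)\cdot s(t).
\]
So the new plan is critical too. But $\|y_1(t)\|>\|y_1\|$ for at least one sign of $t$, contrary to our choice. This proves the claim.

\emph{Step 5: the fork.} Let $y=y_1$, and let $v,w$ be corners on the two child edges. Neither is $e$, because $u_2$ and $u_3$ differ from $u_0$. Suppose that this fork had an $a$-answer ending in $W^a$. Together with replies to the parts of the plan beyond $v$ and $w$, it would give an $a$-reply to the whole plan, which is impossible. The length bound follows from Lemma~\ref{lem:critical}(d).
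\end{proof}

\subsection{Descent from corner to corner}

\begin{lem}\label{lem:Z}
For $a,b>1$ and $j\ge-1$, the following hold.
\begin{itemize}
\item[(a)] $Z_j^a(e)$ increases with $a$ and decreases with $j$.
\item[(b)] If $p\in Z_j^b(e)$, $p'\in Z_j^a(e)$ and $0\le\theta\le1$, then $(1-\theta)p\oplus\theta p'\in Z_j^{(1-\theta)b+\theta a}(e)$.
\item[(c)] If $p\in Z_j^a(e)$ and $d(p,p')\le a\bigl(d(p,e)-d(p',e)\bigr)$, then $p'\in Z_j^a(e)$.
\end{itemize}
\end{lem}

The proof is in Appendix~\ref{app}. Next, suppose that a state passes round $j$ but is losing for the pursuer. We produce a closer losing state at a corner that passes round $j-1$.

\begin{lem}\label{lem:descent}
Let $a>1$, $j\ge0$ and $p\in Z_j^a(e)\setminus W^a(e)$. There are a speed $a'>a$, a corner $z\ne e$, a number $t\ge d(e,z)$ and a point $p'\in Z_{j-1}^{a'}(z)\setminus W^{a'}(z)$ such that
\[
d(p,p')\le a't,\qquad d(p',z)\le d(p,e)-(a-1)t.
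\]
\end{lem}

\begin{proof}
Let $\delta=d(p,e)$. As before, $e\notin T$. By Lemma~\ref{lem:critical}(d), $p\in W^c(e)$ whenever $(c-1)d(e,T)\ge\delta$. Since limits of replies are replies, there is a least speed $b$ with $p\in W^b(e)$, and $b>a$. Choose $\theta\in(0,1)$ so small that $a'=(1-\theta)b+\theta a$ satisfies
\begin{equation}\label{eq:theta}
(1-\theta)(a'-1)-\theta(a+1)\ge a-1.
\end{equation}
This is possible because the left side tends to $b-1$ as $\theta\to0$.

Since $a<a'<b$, Lemma~\ref{lem:fork} applies at speed $a'$. Let $(y,v,w)$ be the resulting fork. For $z=v,w$, put $t_z=d(e,y)+d(y,z)$, so that $t_z<\delta/(a'-1)$. We combine two answers to this fork.

First, applying Lemma~\ref{lem:closing} to each leg gives a $b$-answer that ends in $W^b\subseteq Z^b_{j-1}$ and satisfies
\[
d(q_z,z)\le(\delta-(b-1)t_z)_+\le\delta-(a'-1)t_z.
\]
Second, $p\in Z^a_j(e)$ gives an $a$-answer that ends in $Z^a_{j-1}$. By the triangle inequality, its end points satisfy $d(\tilde q_z,z)\le\delta+(a+1)t_z$.

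Combine the two answers with weights $1-\theta$ and $\theta$. By (G1) and Lemma~\ref{lem:Z}(b), the result is an $a'$-answer ending in $Z^{a'}_{j-1}$. By \eqref{eq:theta}, its end point for $z$ is within $\delta-(a-1)t_z$ of $z$. By the choice of the fork, one of these end points is outside $W^{a'}(z)$. Take that point as $p'$, with $t=t_z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By Theorem~\ref{thm:strategy} and \eqref{eq:WinZ}, it remains to prove $Z_m(e)\subseteq W(e)$. Suppose that $p\in Z_m(e)\setminus W(e)$. Start from $(a_0,p_0,v_0)=(\alpha,p,e)$ and apply Lemma~\ref{lem:descent} repeatedly, as long as the index $j$ is nonnegative. This gives increasing speeds $a_k$, corners $v_k\ne v_{k-1}$, and points $p_k\notin W^{a_k}(v_k)$. With $h_k=d(p_k,v_k)$, we have
\begin{equation}\label{eq:seq}
0<h_k\le h_{k-1}-(a_{k-1}-1)t_k,\qquad d(p_{k-1},p_k)\le a_kt_k,\qquad t_k\ge d(v_{k-1},v_k).
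\end{equation}
Starting from index $m$, at least $m+1$ steps can be made.

\emph{Case 1: $n\le1$.} Here $m=n$. The first $n+1$ steps give $n+1$ distinct corners, which is impossible.

\emph{Case 2: $n\ge2$ and $\alpha<2$.} Here $m\ge1$, so $p_1\in Z_0^{a_1}(v_1)$. Using a point of $T$ nearest to $v_1$ gives $h_1\le(a_1+1)R$. By \eqref{eq:seq}, \eqref{eq:m} and $a_1>\alpha$,
\[
h_{m+1}\le(a_1+1)R-m(a_1-1)\ell\le0.
\]
This contradicts $h_{m+1}>0$.

\emph{Case 3: $n\ge2$ and $\alpha\ge2$.} Number the corners in order of first appearance in $v_1,v_2,\dots$, and let $r(v)\le n$ be the number of $v$. We show that the construction can be continued with
\begin{equation}\label{eq:inv}
p_k\in Z^{a_k}_{\,n-r(v_k)}(v_k).
\end{equation}
This holds for $k=1$. If it holds for $k$, apply Lemma~\ref{lem:descent} with $j=n-r(v_k)\ge0$. If $v_{k+1}$ is new, then $r(v_{k+1})\ge r(v_k)+1$, and \eqref{eq:inv} for $k+1$ follows from Lemma~\ref{lem:Z}(a).

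If $v_{k+1}=v_i$ for some $1\le i\le k$, then \eqref{eq:seq} and $\alpha-1\ge1$ give
\[
d(p_i,p_{k+1})\le a_{k+1}(t_{i+1}+\dots+t_{k+1})\le a_{k+1}(h_i-h_{k+1}).
\]
By Lemma~\ref{lem:Z}(a) and (c), property \eqref{eq:inv} passes from $p_i$ to $p_{k+1}$. In other words, returning to a corner restores the index that was available at the earlier visit.

The construction therefore never stops. After the first step, each step lowers $h_k$ by at least the minimum distance between two corners. This contradicts $h_k>0$ and completes the proof. \qed

\section{Lower bound on the number of rounds}

No fixed number of rounds works in all domains, and the bound $m=n$ has the right order.

\begin{thm}\label{thm:lower}
For every $\alpha>1$ and $j\ge0$, there are a simply connected polygonal domain, a finite target and a point $e$ such that $n=4j+4$ and $Z_j(e)\ne W(e)$.
\end{thm}

\begin{proof}
The evader will run along a wall with $k=2j+2$ notches. Each notch hides a target point that forces the pursuer to turn.

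\emph{Construction.} Let $v_i=(i,0)$ for $0\le i\le k$, and let $e=v_0$. We define points $q_i=v_i-g_i$ and unit vectors $\xi_i$ by backward induction, with $q_{i-1}=q_i-\alpha\xi_i$. Equivalently,
\[
g_{i-1}=g_i-(1,0)+\alpha\xi_i.
\]
Start with $g_k=(k+1,-1)$ and $\xi_k=g_k/\|g_k\|$. For $1\le i<k$, choose $\xi_i$ to be a combination of $g_i$ and $\xi_{i+1}$ with positive coefficients that is not parallel to $g_i-(1,0)$. At each stage $g_{i-1}$ and $\xi_i$ are linearly independent, so the next choice is possible. All $g_i$ and $\xi_i$ have positive first coordinate and negative second coordinate.

For $1\le i\le k$, put
\[
c_i=\|g_i\|/(\alpha-1),\qquad x_i=(i,-c_i),\qquad v_i'=(i+\epsilon,0),
\]
with a small $\epsilon\in(0,1)$. Let $X$ be the closed upper half-plane together with the triangles $v_ix_iv_i'$, and let $T=\{x_1,\dots,x_k\}$. There are $2k$ corners. The path $[q_i,x_i]$ passes through $v_i$ and has length $\alpha c_i$.

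Define $F$ on $P=\{e\}\cup V\cup T$ by
\[
F(v_i)=q_i,\quad F(x_i)=x_i,\quad F(v_i')=q_i+\alpha\epsilon\,\xi_{i+1}\ \ (i<k),\quad F(v_k')=q_k.
\]
Since $\xi_{i+1}\cdot g_i>0$, we can take $\epsilon$ so small that $\|F(v_i')-v_i\|\le\|g_i\|$ for all $i$. Then $d(F(v_i'),x_i)\le\alpha c_i<\alpha\,d(v_i',x_i)$. Shortest paths between points of $P$ run along the axis and the sides of the triangles. Hence
\begin{equation}\label{eq:F}
d(F(y),F(y'))\le\alpha\,d(y,y')\qquad(y,y'\in P).
\end{equation}
For $1\le i<k$, the vectors $\xi_i,\xi_{i+1},g_i$ are pairwise independent. Thus, if $y$ lies on the axis strictly to the left of $v_{k-1}$, equality in \eqref{eq:F} requires that $y,y'$ lie in one interval $[v_{i-1},v_i]$, or that $(y,y')=(v_i,x_i)$.

\emph{Shallow plans leave slack.} For $c\in P$, let $\sigma_r(c)$ be the plan at $c$ of depth $r$ in which each node of depth less than $r$ has one child at every other point of $P$. We claim that $\sigma_{k-1}(e)$ has a reply from $q_0$ at some speed below $\alpha$.

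Suppose not. The map $F$ gives an $\alpha$-reply. Apply the supporting hyperplane argument for \eqref{eq:support}, keeping the root and all nodes in $T$ fixed. It gives a nonzero $\lambda\ge0$ for which this reply minimizes $E_\lambda$, with value $\alpha\,\lambda\cdot s$. Thus equality holds in \eqref{eq:F} on each edge of positive weight, and every non-root node outside $T$ satisfies \eqref{eq:balance}.

Some root edge has positive weight, since otherwise placing all non-root nodes at $y_i$ would give the smaller value $\lambda\cdot s$. This edge ends at $v_1$. Suppose that an edge of positive weight enters a node at $v_i$ from the left, where $1\le i\le k-2$. The possible directions of such edges at $q_i$ are $-\xi_i$, $g_i$ and $\xi_{i+1}$. Balance requires one in direction $\xi_{i+1}$, leading to a child at $v_i'$ or $v_{i+1}$. From $v_i'$, balance likewise requires a child at $v_{i+1}$. Edges of positive weight therefore lead through $v_1,\dots,v_{k-1}$, where balance requires one more edge. The depth is then at least $k$, a contradiction.

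Let $p=q_0-\eta\xi_1$. By the claim, $\sigma_{k-1}(e)$ has an $\alpha$-reply from $p$ if $\eta>0$ is small.

\emph{The point $p$ passes round $j$.} We prove the following by induction on $l$. If $c\in P$ is on the axis and $\sigma_{2l+1}(c)$ has an $\alpha$-reply from $p'$, then $p'\in Z_l(c)$.

The children of the root give condition (i) of Definition~\ref{def:Z}, which settles $l=0$. For $l\ge1$, take a fork $(y,v,w)$. Join the distinct points among $c,v,w$ in their order along the axis. This gives a subplan of depth at most two. By induction, the reply places its nodes at $v$ and $w$ in $Z_{l-1}(v)$ and $Z_{l-1}(w)$. Interpolating the reply along shortest paths gives an $\alpha$-Lipschitz map $G$ on the segment spanned by $c,v,w$. If $\Pi$ is the Euclidean projection onto that segment, then $(G(\Pi y),G(v),G(w))$ answers the fork.

Since $k-1=2j+1$, it follows that $p\in Z_j(e)$.

\emph{The point $p$ is losing.} Consider the plan $v_0\to v_1\to\dots\to v_k$ with a leaf $x_i$ attached to $v_i$ for each $i\ge1$. By the choice of the $\xi_i$, the configuration with root $p$ and inner nodes $q_1,\dots,q_k$ is balanced by positive weights $\lambda$. It therefore minimizes $E_\lambda$, and its value is $\alpha\,\lambda\cdot s+\eta\lambda_1$. No $\alpha$-reply exists, so $p\notin W(e)$.
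\end{proof}

\section{Application}

We return to the question of \cite{HLXD}, in the setting of Section~2.

\begin{cor}\label{cor:pelidr}
Form $Z_j$ and $m$ for the target $T=X\setminus\mathcal D(p,e)$, so that the corners are the reflex vertices inside $\mathcal D(p,e)$. A PELIDR strategy exists if and only if $p\in Z_m(e)$. If one exists, it can be chosen to capture by time $d(p,e)/(\alpha-1)$.
\end{cor}

\begin{proof}
This target is closed and contains $p$, so Theorem~\ref{thm:main} applies.
\end{proof}

For this target, $Z_0(y)=\{q:\mathcal D(q,y)\subseteq\mathcal D(p,e)\}$. If $n=0$, the condition always holds, which includes the sufficient condition of \cite[Section~5]{HLXD}. If there is one corner $v$, an answer to the fork $(v,v,v)$ yields answers to all forks. The condition then becomes
\begin{equation}\label{eq:one}
\text{there is } q\in X \text{ with } d(p,q)\le\alpha\,d(e,v)\ \text{ and }\ \mathcal D(q,v)\subseteq\mathcal D(p,e).
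\end{equation}

The necessary condition of \cite[Section~4.2]{HLXD} concerns pairs of points on the curve $d(p,x)=\alpha\,d(e,x)$. It says that each pair subtends an angle at $p$ no larger than the angle it subtends at $e$. This is not sufficient, even if both players initially see the whole domain.

\begin{exmp}\label{ex}
Let $\alpha=\sqrt2$, $e=(0,0)$, $p=(-1,0)$ and $v=(1.8,0.9)$. The obstacle is the open wedge with apex $v$ spanned by $v-e$ and $v-p$. Every point of $X$ is visible from both players. Hence $\mathcal D(p,e)$ is the part of $X$ inside the Apollonius circle with center $(1,0)$ and radius $\sqrt2$. The angle condition holds on this circle by \cite[Section~3]{HLXD}.

The sides of the wedge meet the circle at $x_1=(2,1)$ and at a point $x_2$ with $\|x_2-v\|<0.24$. The points $e,v,x_1$ are collinear, so a point $q$ satisfying \eqref{eq:one} must be $p+0.9(x_1-p)=(1.7,0.9)$. The path $[q,x_2]$ passes through $v$, and
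\[
d(q,x_2)=0.1+\|x_2-v\|>\sqrt2\,\|x_2-v\|.
\]
Thus $x_2\in\mathcal D(q,v)\setminus\mathcal D(p,e)$, and no PELIDR strategy exists.
\end{exmp}

Finite termination also gives an exact description of the whole winning region.

\begin{cor}\label{cor:semi}
If $T$ is semialgebraic, for example a finite union of polygons, then the pursuer's winning region is a semialgebraic subset of $X\times X$. If $X$, $T$ and $\alpha$ are given by real algebraic data, this region can be computed exactly. For algebraic $X$, $\alpha$, $p$ and $e$, the existence of a PELIDR strategy is decidable.
\end{cor}

\begin{proof}
The distance $d$ is a minimum of lengths over finitely many sequences of reflex vertices, subject to visibility conditions. It is therefore semialgebraic. Definition~\ref{def:Z} expresses $p\in Z_m(e)$ by a finite first-order formula over the reals. Apply quantifier elimination \cite{BPR}.
\end{proof}

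\section{Conclusion}

We have determined the winning region of one faster pursuer with zero capture radius, for every closed target in a simply connected polygonal domain. The dominance test is the initial term of a recursion on the corners, and this recursion becomes exact after finitely many rounds. For $\alpha\ge2$, the worst-case number of rounds is linear in the number of corners. The same recursion decides whether the evader can be confined to its initial dominance region.

Several questions remain. For $1<\alpha<2$, we do not know whether the number of rounds can be bounded in terms of $n$ alone. We do not claim a polynomial running time, since the convex sets may become more complicated in each round. Finally, free-standing obstacles destroy the convexity in (G1), and our proof does not cover them.

\appendix
\section{Proof of Lemma~\ref{lem:Z}}\label{app}

Parts (a) and (b) follow by induction on $j$. For (b), combine the two answers to each fork and use (G1).

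For (c), write $p'\preceq_e p$ if $d(p,p')+a\,d(p',e)\le a\,d(p,e)$. We first show that this relation can be carried along one leg.

\medskip\noindent
\emph{Claim. If $p'\preceq_e p$ and $d(p,q)\le a\,d(e,y)$, then there is $q'\preceq_y q$ with $d(p',q')\le a\,d(e,y)$.}
\medskip

If $p=e$, then $p'=p$, and we take $q'=q$. Otherwise apply (G4) to the pentagon $p',p,q,y,e$. We obtain a convex polygon $Q\subset\mathbb C$ with vertices $\hat p',\hat p,\hat q,\hat y,\hat e$ and a $1$-Lipschitz map $f:Q\to X$. In particular, $|\hat p-\hat e|\ge d(p,e)>0$. Define
\[
\zeta=\frac{\hat p'-\hat e}{\hat p-\hat e},\qquad \hat q'=\hat y+\zeta(\hat q-\hat y).
\]
The side lengths are preserved, so
\[
|1-\zeta|+a|\zeta|=\frac{d(p,p')+a\,d(p',e)}{|\hat p-\hat e|}\le a.
\]
It follows that
\begin{align*}
|\hat q'-\hat p'|&=|(1-\zeta)(\hat y-\hat e)+\zeta(\hat q-\hat p)|\le a\,d(e,y),\\
|\hat q'-\hat q|+a|\hat q'-\hat y|&=\bigl(|1-\zeta|+a|\zeta|\bigr)\,d(q,y)\le a\,d(q,y).
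\end{align*}
Project $\hat q'$ onto $Q$ and apply $f$. Neither map increases distances, so the resulting point $q'$ proves the claim.

Now argue by induction on $j$, the case $j=-1$ being trivial. Let $p\in Z_j^a(e)$ and $p'\preceq_e p$. For $x\in T$, apply the claim with $q=y=x$. Then $q'=x$, so $d(p',x)\le a\,d(e,x)$.

Given a fork $(y,v,w)$, take an answer $(q,q_v,q_w)$ from $p$ that ends in $Z^a_{j-1}$. Applying the claim to each leg gives an answer from $p'$ with $q_z'\preceq_z q_z$ for $z=v,w$. By the induction hypothesis, it also ends in $Z^a_{j-1}$. Hence $p'\in Z_j^a(e)$. \qed

\end{document}
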